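# Nearly tight bounds on the number of passes for the tempered log-partition function

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-temperature logistic regression predicts with the probabilities $\exp_t(a_c-G_t(\mathbf a))$, and the normalizer $G_t$ must be found numerically for every example. We study the cost of this step for a fixed temperature $t>1$, a large number $C$ of classes, and error $\varepsilon\le 1/e$ in the log-probabilities. The fixed-point iteration of Amid, Warmuth and Srinivasan needs $\Theta(C^{1-1/t}\log(1/\varepsilon))$ passes over the classes in the worst case.

We then consider deterministic algorithms, in exact arithmetic, that make $r$ passes and accumulate $m$ sums in each. Let $\Lambda=\log C\cdot\log(1/\varepsilon)$. For a constant $K=K(t)$, it is sufficient that $(m+1)^r\ge K\Lambda$ and necessary that $(m+1)^r\ge \Lambda/(K\log^5\Lambda)$. The lower bound holds for sums of $\exp_t$ and its first $m$ derivatives, provided $\log(1/\varepsilon)\le C^{1/50}$. If the classes are replaced by a base measure of mass $C$, it holds for arbitrary summands and without this proviso.

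## 1 Introduction

Consider a model that assigns an activation $a_c$ to each of $C$ classes. Following Ding and Vishwanathan [2], Amid, Warmuth and Srinivasan [1] convert the activations into the heavy-tailed probabilities
$$p_c=\exp_t\big(a_c-G_t(\mathbf a)\big),\qquad \exp_t(x)=\big(1+(1-t)x\big)^{1/(1-t)} .$$
Here $t>1$ is their second temperature, and $G_t(\mathbf a)$ is determined by $\sum_cp_c=1$. For the softmax, the normalizer is a single sum and takes one pass [4]. For $t>1$ an equation has to be solved, and each trial value costs a pass over the classes.

One contribution of [1] is a fixed-point iteration for this equation. Its convergence is proved there for two classes, without a rate, and about 20 iterations give ten digits in the binary experiments. The same probabilities were later used with many classes [3]. We ask how the cost grows with $C$, and how far a better algorithm can reduce it.

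Several other solvers are in use. Zimmert and Seldin [5] apply Newton's method for $t=3/2$. For the sparse range $t<1$, which we do not treat, reducing the number of passes is a main concern of recent attention kernels [6]. For related equations, Ye [7] combined bisection with Newton's method to obtain a doubly logarithmic iteration count.

The classical lower bounds do not settle our question. Renegar's doubly logarithmic bound [8] counts arithmetic operations, which for us are free between passes. Brent, Winograd and Wolfe [9] showed that one value and $m-1$ derivatives per step give order of convergence at most $m+1$ on general analytic functions; see also [10, 11]. Sikorski [12] allows arbitrary linear measurements, but works with general $C^\infty$ functions, for which bisection is optimal. Our functions form a much smaller class, and we need the joint dependence on $C$ and $\varepsilon$. We know of no earlier lower bound on the number of passes for this problem.

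Our results are the following, for fixed $t>1$ and large $C$.

- We find the worst-case rate of the iteration in [1]. Its iteration count grows like $C^{1-1/t}$ (Theorem 2).
- We give an algorithm with $r$ passes and $m$ sums per pass whenever $(m+1)^r\ge K\Lambda$ (Theorem 3). It combines two classical tools, multisection and inverse interpolation.
- Our main result is that no deterministic algorithm of this type can relax that condition by more than a factor $O(\log^5\Lambda)$ (Theorem 4). This holds for sums of $\exp_t$ and its first $m$ derivatives when $\log(1/\varepsilon)\le C^{1/50}$, and for arbitrary sums when a base measure is allowed. It determines the leading constant in the number of passes for each fixed $m$, and the exponent in the number of sums for each fixed $r$.

## 2 Tempered Probabilities and Pass Algorithms

Throughout, $t>1$ is fixed, $0<\varepsilon\le1/e$, and
$$\alpha=\frac1{t-1},\qquad L=\log C,\qquad \Lambda=L\log\frac1\varepsilon .$$
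The letter $K$ denotes positive constants that depend only on $t$ and may change between occurrences. "Large $C$" means $C\ge C_0(t)$. We write $(\alpha)_j=\alpha(\alpha+1)\cdots(\alpha+j-1)$.

All algorithms receive $\mu=\max_ca_c$ for free. Put $b_c=(\mu-a_c)/\alpha$ and $u=1+(G-\mu)/\alpha$, so that $\exp_t(a_c-G)=(u+b_c)^{-\alpha}$. If $w$ has a unit atom at each $b_c$, the normalization reads
$$Z_w(u):=\int(u+b)^{-\alpha}\,dw(b)=1. \tag{1}$$
We call such a $w$ an *ordinary input*.

A *weighted input* is any positive measure $w$ on $[0,\infty)$ with bounded support, total mass $C$ and $w(\{0\})\ge1$. This corresponds to a $t$-exponential family with a base measure. In both cases (1) has a unique *root* $u^*\in[1,C^{1/\alpha}]$.

The *error* of an estimate $\hat u>0$ is the largest error in a log-probability. It is attained at $b=0$ and equals $\alpha|\log(\hat u/u^*)|$. In the coordinate $s=\alpha\log u$, the root $s^*$ lies in $[0,L]$ and the error is $|\hat s-s^*|$.

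**Definition 1.** An *$(m,r)$-algorithm* is a deterministic procedure that knows $t,C,\varepsilon$ and makes $r$ passes. In each pass it chooses $m$ locally bounded Borel functions $\phi$, called *summands*, and receives the exact sums $\int\phi\,dw$. Its choices and its output may depend arbitrarily on all earlier answers. It is *standard* if every summand has the form $(u+b)^{-\alpha-j}$ with $u>0$ and $j\in\{0,\dots,m\}$.

Thus a standard algorithm evaluates $Z_w$ and its derivatives at points of its choice. Bisection and the iteration of [1] are standard with $m=1$. Newton's method is standard with $m=2$, and Halley's with $m=3$.

## 3 The Fixed-point Iteration

Writing the vector $\tilde{\mathbf a}$ in Algorithm 1 of [1] as $(\mathbf a-\mu)/u$ turns that algorithm into
$$u_0=1,\qquad u_{k+1}=u_k\,Z_w(u_k)^{1/\alpha}. \tag{2}$$
Define
$$\kappa_C=\min_{1/C\le p\le1}\Big\{p+\frac{(1-p)^t}{((C-1)p)^{t-1}}\Big\}.$$
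As $C\to\infty$, the minimizer is $p^*\sim(t-1)^{1/t}C^{1/t-1}$, and $\kappa_C\sim t\,p^*/(t-1)$.

**Theorem 2.** *For large $C$, the number of iterations that (2) needs to reach error $\varepsilon$ on the worst ordinary input is*
$$\frac{\log(1/\varepsilon)+O(1)}{-\log(1-\kappa_C)} .$$
*This number is $\Theta\big(C^{1-1/t}\log(1/\varepsilon)\big)$. The implied constants depend only on $t$.*

*Proof.* The iteration is $s_{k+1}=\Phi(s_k)$ with $\Phi(s)=s+\log Z_w(e^{s/\alpha})$. Let $b_1=0$ and $\pi_c=(u+b_c)^{-\alpha}/Z_w(u)$. Then $\pi_1=e^{-\Phi(s)}$ and
$$\kappa(s):=1-\Phi'(s)=\frac{\sum_cu(u+b_c)^{-\alpha-1}}{\sum_c(u+b_c)^{-\alpha}}=\pi_1^{1-t}\sum_c\pi_c^t .$$
The first expression gives $\kappa\le1$ and $|(\log\kappa)'|\le t$. The second, by convexity of $x^t$, gives $\kappa\ge\kappa_C$ and $\kappa\ge\max\{\pi_1,(C\pi_1)^{1-t}\}$. Hence the errors $e_k=s^*-s_k$ satisfy $0\le e_{k+1}\le(1-\kappa_C)e_k$.

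For the upper bound it remains to count the steps with $e_k\ge1$. In such a step,
$$s_{k+1}-s_k=\int_{s_k}^{s^*}\kappa\ \ge\ e^{-t}\max\big\{e^{-s_{k+1}},\,(Ce^{-s_{k+1}})^{1-t}\big\}.$$
So at most $1+K\min\{e^j,(Ce^{-j})^{t-1}\}$ of these steps end in $[j,j+1]$. The sum over integers $0\le j\le L$ is $O(C^{1-1/t})=O(1/\kappa_C)$.

For the lower bound, take $a_c=\log_tp_c$, where $\log_t$ is the inverse of $\exp_t$, $p_1=p^*$, and the other probabilities are equal. Then $\kappa(s^*)=\kappa_C$ and $e_0=-\log p^*\ge1$. Since $\Phi$ is nondecreasing, starting from $e_0=1$ instead can only decrease the errors. For that start, the bound on $(\log\kappa)'$ gives
$$e_{k+1}\ge(1-\kappa_C-K\kappa_Ce_k)\,e_k .$$
Because $\kappa_C\sum_ke_k\le1$, we obtain $e_k\ge(1-\kappa_C)^k/K$. We also obtain $e_k\ge(1-K\kappa_C)^k$. These give the two lower bounds. $\square$

For $t=2$, the worst contraction factor $1-\kappa_C$ equals $(\sqrt C-1)/(\sqrt C+1)$. Each further decimal digit then costs about 1.3 iterations for $C=2$, and about 115 for $C=10^4$.

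The slowly converging class matters for training. The gradient in [1] involves the escort probabilities $p_c^t/\sum_jp_j^t$. On the input above, the escort probability of the top class is $p^*/\kappa_C$, which tends to $1-1/t$.

## 4 A Faster Iterative Algorithm

Let $f(s)=Z_w(e^{s/\alpha})-1$ and $\gamma=1/(30t)$. For a finite set $\mathcal N$ of points at which $f$ is known, let $Q$ be the polynomial of degree less than $|\mathcal N|$ with $Q(f(s))=s$ on $\mathcal N$. Put $\hat s(\mathcal N)=Q(0)$.

> **Algorithm A (multisection and inverse interpolation).**
>
> 1. Start with the bracket $[0,L]$. In each pass, evaluate $f$ at the $m$ points that cut the bracket into equal parts, and keep a part containing the root. Stop as soon as its length $h$ is at most $\gamma/20$.
> 2. Put $n=\lfloor\gamma/(20h)\rfloor$ and $E=20^{-n}$. Let $\mathcal N$ consist of $n$ consecutive points of the last pass, including an endpoint of the final bracket.
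> 3. In each remaining pass, evaluate $f$ at $m$ new points within $\gamma E$ of $\hat s(\mathcal N)$. Add them to $\mathcal N$ and replace $E$ by $E(7E)^m$.
> 4. Return $\hat s(\mathcal N)$.

**Theorem 3.** *Let $C\ge2$ and $(m+1)^r\ge1200\,t\Lambda$. Then Algorithm A is a standard $(m,r)$-algorithm with error at most $\varepsilon$ on all weighted inputs.*

*Proof.* We have $f'(s)=-\int u(u+b)^{-\alpha-1}dw$. For complex $s$ with $|s-s^*|\le6\gamma$ we have $\operatorname{Re}u>0$, so the logarithmic derivative of the integrand has modulus at most $1+2/\alpha<2t$. On this disc, therefore,
$$|f'(s)/f'(s^*)-1|\le e^{0.4}-1<\tfrac12 .$$
Thus $f$ is injective on the disc. Its inverse $\chi$ is analytic for $|y|<R:=3\gamma|f'(s^*)|$, and $|\chi-s^*|\le6\gamma$ there.

If $|s-s^*|\le\gamma$, then $|f(s)|\le R|s-s^*|/(2\gamma)\le R/2$. For such nodes, Hermite's integral formula for the interpolation error gives
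$$|\hat s(\mathcal N)-s^*|\le6\gamma\prod_{s\in\mathcal N}\frac{|f(s)|}{R-|f(s)|}\le6\gamma\prod_{s\in\mathcal N}\frac{|s-s^*|}{\gamma}. \tag{3}$$

Suppose Step 1 takes $k$ passes, so $h=L/(m+1)^k$. The hypothesis gives $k\le r$, and the stopping rule gives $1\le n\le m$. The initial nodes lie within $nh\le\gamma/20$ of $s^*$. Hence the last product in (3) is at most $E$, and $7E\le e^{-n}$.

Each new node lies within $7\gamma E\le\gamma$ of $s^*$. So $E$ remains an upper bound on the product, and each pass raises $7E$ to the power $m+1$. Since $n\ge\gamma/(40h)$, the final error is at most
$$\exp\big(-n(m+1)^{r-k}\big)\le\exp\Big(-\frac{(m+1)^r}{1200\,tL}\Big)\le\varepsilon.\qquad\square$$

## 5 Lower Bound

**Theorem 4.** *Let $C$ be large. Suppose that either*

*(a) a standard $(m,r)$-algorithm has error at most $\varepsilon$ on all ordinary inputs, and $\log(1/\varepsilon)\le C^{1/50}$; or*

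*(b) an arbitrary $(m,r)$-algorithm has error at most $\varepsilon$ on all weighted inputs.*

*Then*
$$(m+1)^r\ge\frac{\Lambda}{K\log^5\Lambda}.$$

Some restriction on the summands is needed in (a). With exact arithmetic and integer multiplicities, the single summand $(C+1)^{\lfloor b/\theta\rfloor}$ encodes a histogram of the input with any bin width $\theta$.

We may assume $(m+1)^r\le\Lambda$. We construct an adversary who answers the queries, and call a weighted input *consistent* if it produces the answers given so far. The adversary first hides the order of magnitude of the root, then its leading digits, and then the remaining digits. We repeatedly use the following observation.

**Lemma 5.** *Let $w$ have root $u$, let $w\pm g$ be weighted inputs, and let $|Z_g(u)|\ge\eta$ with $0<\eta\le1$. Then every $u'\in[u,u(1+\eta/(2\alpha))]$ is the root of $w+\theta g$ for some $|\theta|\le1$.*

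*Proof.* Say $Z_g(u)\ge\eta$. Then $Z_{w+g}(u')\ge(u/u')^\alpha(1+\eta)\ge1\ge Z_w(u')$. Now vary $\theta$ from 0 to 1. $\square$

### 5.1 Hiding the Order of Magnitude

Put
$$\Delta=4t(\log L)^2,\qquad n=\Big\lfloor\frac L{4\alpha\Delta}\Big\rfloor,\qquad\beta_i=C^{1/(2\alpha)}e^{i\Delta}\quad(1\le i\le n).$$
*Cell $i$* is the interval $[\beta_i,2\beta_i]$. For a bounded function $q$ on $[1,2]$, write $\|q\|$ for its supremum norm and $Z_q(x)=\int_1^2q(b)(x+b)^{-\alpha}db$. Let $q^{(i)}$ be the signed measure on cell $i$ with density $\beta_i^{\alpha-1}q(b/\beta_i)$. Then
$$Z_{q^{(i)}}(\beta_ix)=Z_q(x).$$
Let $\omega\in[1,2^\alpha]$ be the constant function with $Z_\omega(0)=1$. The mass of $\omega^{(i)}$ is at most $2^\alpha C^{3/4}$.

Let $Y=[0,1+2L/\alpha]$. Let $w_0$ consist of a unit atom at $b=0$ together with density $C^{1/4}$ on $Y$ in the variable $y=\log b$. This background is needed only for part (a). For $1\ge h_1\ge\dots\ge h_n\ge h_{n+1}:=-1$, define
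$$w_h=w_0+\sum_{i=1}^n(h_i-h_{i+1})\,\omega^{(i)}+w_{\rm pad}.$$
Here $w_{\rm pad}$ is uniform in $y$ on the last unit interval of $Y$ and brings the total mass to $C$. Then $w_h$ is a weighted input that depends affinely on $h$.

For $u$ in cell $i$, the value $Z_{\omega^{(l)}}(u)$ lies in $[0,1]$. It is at least $1-2\alpha e^{-\Delta}$ if $l>i$, and at most $2^\alpha e^{-\alpha\Delta}$ if $l<i$. The measures $w_0$ and $w_{\rm pad}$ together contribute at most $C^{-1/5}$. Therefore
$$h_{i+1}-\xi\le Z_{w_h}(u)-1\le h_i+\xi,\qquad\xi=Ke^{-4(\log L)^2}. \tag{4}$$
So the algorithm has to locate the sign change of a monotone sequence from linear measurements. The next argument is in the spirit of [12].

**Lemma 6.** *Let $(m+1)^k\le n/4$ and $\rho=e^{-4(\log L)^2}$. The first $k$ passes can be answered so that the following holds for a set $F$ of at least $n/(2(m+1)^k)$ cells. Every point of these cells is the root of a consistent input $w\ge w_0+\rho\sum_{i\in F}1^{(i)}$.*

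*Proof.* Let $\rho_j=(2n)^{-2j}$. After $j$ passes, we maintain a block $J$ of consecutive indices with $|J|+1\ge(n+1)/(m+1)^j$, and an affine map $v\mapsto h(v)$. For every nonincreasing $v\in[-\rho_j,\rho_j]^J$, the sequence $h(v)$ is admissible, equals $v$ on $J$, and gives a consistent input. Initially $J=\{1,\dots,n\}$ and $h(v)=v$.

The next $m$ sums are affine in $v$. From the matrix of their linear parts, choose a basis of columns of maximal volume, indexed by $P\subset J$. Then $|P|\le m$. By Cramer's rule, every column is a combination of these with coefficients in $[-1,1]$.

Let $J'$ be a longest block in $J\setminus P$, so that $|J'|+1\ge(|J|+1)/(m+1)$. Let $v^*$ vanish on $J'$ and decrease by $\rho_j/(2n)$ between all other consecutive indices of $J$. Answer the pass according to $h(v^*)$.

Any $v'\in[-\rho_{j+1},\rho_{j+1}]^{J'}$ extends linearly to a vector $v''$ in the kernel of the matrix, supported on $J'\cup P$. Its entries have modulus at most $n\rho_{j+1}=\rho_j/(4n)$. If $v'$ is nonincreasing, then so is $v^*+v''$, and the entries of $v^*+v''$ lie in $[-\rho_j,\rho_j]$. The map $v'\mapsto h(v^*+v'')$ continues the induction.

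After $k$ passes, let $F=\{i:i,i+1\in J\}$, which has the stated size. Take $v_i=\theta-i\rho_k/(4n)$ with $|\theta|\le\rho_k/2$. Since $k\le\log_2n$ and $n\le L$, we have $\rho_k\ge e^{-3(\log L)^2}$ for large $C$. Hence $\rho_k/(4n)\ge\rho$ and $\rho_k/4>\xi$. By (4), at any point of a cell in $F$, the value of $Z-1$ changes sign as $\theta$ runs through its range. $\square$

Let $k\le r$ be maximal with $(m+1)^k\le n/4$. If $k=r$, then $|F|\ge2$, so two consistent inputs have roots at distance $\alpha\Delta>2\varepsilon$ in the coordinate $s$. We return to this case in Section 5.4. Until then, assume $k<r$, so that
$$\sigma:=(m+1)^{k+1}/n>1/4 .$$

### 5.2 Hiding the Leading Digits

In pass $k+1$ the algorithm may have many more sums than there are cells in $F$. It must still divide them among the cells. To use this, we need perturbations whose effect is confined to one cell.

**Lemma 7.** *Let $d\ge1$, and let $q$ be a polynomial of degree less than $3d$ with $\|q\|=1$ and*
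$$\int_1^2q(b)\,b^j\,db=\int_1^2q(b)\,b^{-\alpha-j}\,db=0\qquad(0\le j<d). \tag{5}$$
*Then $|Z_q(x)|\ge e^{-Kd}$ for some $x\in[5/4,7/4]$. Moreover, $|Z_q(x)|\le2^\alpha(2x)^d$ for $0\le x\le1/2$, and $|Z_q(x)|\le2^\alpha(4/x)^d$ for $x\ge4$.*

The proof is in Appendix A. List the queried sums in order as linear functionals $\lambda_2,\lambda_3,\dots$, and let $\lambda_1$ be the total mass. After pass $k+1+j$ the list has $M_j=(k+1+j)m+1$ members.

**Lemma 8.** *Let $d=\lfloor M_0/|F|\rfloor+1$. Pass $k+1$ can be answered so that, for some cell $i$ and some interval $I_0\subset[1,2]$ of length $\delta_0=\rho e^{-Kd}$, every point of $\beta_iI_0$ is the root of a consistent input $w\ge w_0+\frac\rho2 1^{(i)}$.*

*Proof.* The polynomials of degree less than $3d$ satisfying (5) form a space of dimension at least $d$. Since $|F|d>M_0$, there are such polynomials $q_l$, not all zero, for which $g=\sum_{l\in F}q_l^{(l)}$ is annihilated by $\lambda_1,\dots,\lambda_{M_0}$. Normalize so that $\max_l\|q_l\|=\|q_i\|=1$.

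Lemma 7 gives $x_0\in[5/4,7/4]$ with $|Z_{q_i}(x_0)|\ge e^{-Kd}$. The other cells contribute at most $2^{\alpha+1}\sum_{l\ge1}(4e^{-l\Delta})^d$ to $Z_g(\beta_ix_0)$. For large $C$ this is at most half of that lower bound.

Answer according to the input from Lemma 6 with root $\beta_ix_0$. Then apply Lemma 5 to the perturbation $\rho g/2$. $\square$

### 5.3 Hiding the Remaining Digits

From now on we perturb only cell $i$, and write $\lambda_l(q)$ for $\lambda_l(q^{(i)})$. If the queries were values of $Z_w$, we could use a perturbation that vanishes at the queried points, and keep the root away from those points. Arbitrary summands have no such points. The zeros of certain Wronskians will take their place.

Put
$$M=mr+1\le\Lambda,\qquad N=\lceil\Lambda^2\rceil,\qquad\Gamma=4(M^3N+1).$$
For $1\le j\le r-k-1$, define recursively
$$\delta_j=\rho\prod_{l\le M_j}\frac{\tau_l}{\Gamma^3},\qquad\text{where }\tau_l=\delta_{j'-1}\text{ for the least }j'\ge1\text{ with }l\le M_{j'} .$$
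Then $\delta_j\le\delta_{j-1}/\Gamma$, and the sequence $\tau_l$ is nonincreasing.

The numbers $H_j=\log(\Gamma^3/\delta_j)$ satisfy
$$H_1\le(M_1+1)H_0\le(k+2)(m+1)H_0,\qquad H_{j+1}=(m+1)H_j\quad(j\ge1).$$
Let $\ell=\log\Lambda$. We have $k\le K\ell$ and $d\le2(k+1)\sigma+1$. Hence $H_0\le K(\ell^2+d)\le K\ell^2\sigma$. Since $n\ge L/(K\ell^2)$, it follows that
$$H_j\le K\ell^5\,(m+1)^r/L\qquad(0\le j\le r-k-1). \tag{6}$$
In particular, $2^{-N}\le\delta_j$ for large $C$.

**Lemma 9.** *The remaining passes can be answered so that, after pass $k+1+j$, there is an interval $I_j\subset I_{j-1}$ of length $\delta_j$ with the following property. Every point of $\beta_iI_j$ is the root of a consistent input $w\ge w_0+2^{-j-1}\rho\,1^{(i)}$.*

*Proof.* **Step 1: a family of perturbations.** For $1\le D\le M$, let
$$P_D(b)=\frac1{D!}\frac{d^D}{db^D}\big[(b-1)^D(b-2)^D\big],\qquad q_{D,x}(b)=(x+b)^{\alpha+D-1}P_D(b).$$
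Here $P_D$ is the Legendre polynomial on $[1,2]$, so $\|P_D\|=1$ and $P_D$ is orthogonal to all polynomials of lower degree.

Fix $x\in[1,2]$. For $q=\partial_x^\nu q_{D,x}$, the value $Z_q(x)$ is a multiple of $\int_1^2(x+b)^{D-1-\nu}P_D(b)\,db$. It therefore vanishes for $\nu<D$. Let $\mathcal L$ be any differential operator in $x$ of order $D$ with leading coefficient 1, regular at this point. Integrating by parts $D$ times gives
$$\big|Z_{\mathcal Lq_{D,x}}(x)\big|=(\alpha)_D\int_1^2\frac{(b-1)^D(2-b)^D}{(x+b)^{D+1}}\,db\ \ge\ e^{-KD}. \tag{7}$$
We will choose the lower coefficients of $\mathcal L$ to hide the perturbation from the algorithm.

The family $q_{D,x}$ is analytic in $x$ and bounded by $e^{KD}$ for $|x-3/2|\le2$. Let $\tilde q_{D,x}$ be its Taylor polynomial of degree $N$ about $x=3/2$. By Cauchy's estimates, for complex $x$ with $|x-3/2|\le1$,
$$\|\tilde q_{D,x}\|\le e^{KD},\qquad\|\tilde q_{D,x}-q_{D,x}\|\le e^{KD}2^{-N}. \tag{8}$$

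**Step 2: the operator.** For $l=1,\dots,D$ in turn, let $Q_{D,l}$ be the polynomial $x\mapsto\lambda_l(\tilde q_{D,x})$. If it lies in the span of $Q_{D,1},\dots,Q_{D,l-1}$, replace it by the lowest monomial outside that span.

Let $W_{D,l}$ be the Wronskian of $Q_{D,1},\dots,Q_{D,l}$, with $W_{D,0}=1$. It is a nonzero polynomial of degree at most $DN$, and it depends only on $\lambda_1,\dots,\lambda_l$. Put
$$\mathcal L_D=A_D\cdots A_1,\qquad A_l=\partial_x-\frac{W_{D,l}'}{W_{D,l}}+\frac{W_{D,l-1}'}{W_{D,l-1}} .$$
This is the classical Frobenius–Pólya factorization [13] of the monic operator of order $D$ that annihilates $Q_{D,1},\dots,Q_{D,D}$. Indeed, the monic operator annihilating the first $l-1$ polynomials sends $Q_{D,l}$ to $W_{D,l}/W_{D,l-1}$, which $A_l$ annihilates. Consequently, away from the zeros of the Wronskians,
$$\lambda_l(\mathcal L_D\tilde q_{D,x})=0\qquad(1\le l\le D). \tag{9}$$

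**Step 3: choosing the root.** Once the queries of pass $k+1+j$ are known, so are all $W_{D,l}$ with $l\le M_j$. This includes those values of $D$ that are used only in later passes. Together these polynomials have at most $M^3N$ complex zeros.

Cut $I_{j-1}$ at the real parts of these zeros, and let $x_j$ be the midpoint of a longest piece. Its distance from the zeros and from the endpoints of $I_{j-1}$ is at least $2\delta_{j-1}/\Gamma$. Answer according to an input $w$ with root $\beta_ix_j$, supplied by the previous stage. Put $I_j=[x_j,x_j+\delta_j]$.

Then $I_j\subset I_{j-1}$, and all of $I_j$ is at distance at least $\delta_{j-1}/\Gamma$ from these zeros. Now take $D=M_j$. Since the intervals are nested, $x_j$ is at distance at least $\tau_l/\Gamma$ from the zeros of $W_{D,l}$ and $W_{D,l-1}$, for every $l\le D$.

**Step 4: the size of the perturbation.** Consider discs about $x_j$ with radii
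$$R_0=\frac{\tau_1}{2\Gamma},\qquad R_l=\Big(1-\frac lD\Big)\frac{\tau_l}{2\Gamma}\quad(1\le l\le D).$$
They satisfy $R_{l-1}-R_l\ge\tau_l/(2\Gamma D)$. Suppose an analytic function $f$ is bounded by 1 on disc $l-1$. On disc $l$, Cauchy's estimate and Step 3 give
$$|A_lf|\le\frac{2\Gamma D}{\tau_l}+\frac{4\Gamma DN}{\tau_l}\le\frac{\Gamma^2}{\tau_l}.$$
Put $\Pi=\prod_{l\le D}(\tau_l/\Gamma^2)=\Gamma^D\delta_j/\rho$. Then $|\mathcal L_Df(x_j)|\le\Pi^{-1}\sup|f|$, where the supremum is over disc 0.

Let $g=\mathcal L_D\tilde q_{D,x}\big|_{x=x_j}$, a real function on $[1,2]$. By (9), it changes neither the total mass nor any answer. Apply the last bound for each fixed $b$ to the two families in (8). Using (7) and $2^{-N}/\Pi\le\Gamma^{-D}$, we obtain, for large $C$,
$$\|g\|\le e^{KD}/\Pi,\qquad|Z_g(x_j)|\ge e^{-KD}-e^{KD}\Gamma^{-D}\ge\tfrac12e^{-KD}.$$

Rescale $g$ to have norm $2^{-j-1}\rho$. Then the inputs $w+\theta g^{(i)}$ with $|\theta|\le1$ are consistent and satisfy the required lower bound. By Lemma 5, their roots divided by $\beta_i$ cover an interval that starts at $x_j$ and has length at least $2^{-j}\rho\,\Pi e^{-KD}$. Since $j\le D$ and $\Gamma$ is large, this is at least $\rho\,\Pi\,\Gamma^{-D}=\delta_j$. $\square$

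### 5.4 Proof of Theorem 4

The following lemma, proved in Appendix B, converts the adversary's measures into activation vectors without changing any answer.

**Lemma 10.** *Let $C$ be large. Let $w$ have mass $C$ and consist of a unit atom at $0$ together with a density of at least $C^{1/4}$ on $Y$, in the variable $y=\log b$. Let $u_1,\dots,u_J>0$, where $J(m+1)+1\le5C^{1/20}$. Then some ordinary input has the same sums as $w$ for all summands $(u_l+b)^{-\alpha-j}$ with $l\le J$ and $0\le j\le m$.*

We claim that the roots of any two of the adversary's final consistent inputs are within $2\varepsilon$ of each other in the coordinate $s$. In case (b) this holds because the algorithm returns the same estimate on both.

In case (a), extend the algorithm arbitrarily, with standard queries, to answers on which it was undefined, and run the adversary against it. Apply Lemma 10 to each of the two inputs, using the $mr$ queried points and the input's own root. This is allowed because $mr\le\Lambda\le C^{1/40}$. We obtain two ordinary inputs with unchanged answers and unchanged roots, and the claim follows.

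The claim rules out the case $k=r$ of Section 5.1. So Lemmas 8 and 9 apply, with final index $j=r-k-1$. The endpoints of $I_j\subset[1,2]$ give
$$2\varepsilon\ge\alpha\log(1+\delta_j/2)\ge\alpha\delta_j/4 .$$
For large $C$, therefore, $\log(1/\varepsilon)\le H_j$. Inequality (6) now yields $\Lambda\le K\ell^5(m+1)^r$. $\square$

## 6 Implications for Computing the Normalizer

Theorems 3 and 4 give the following.

**Corollary 11.** *Let $C$ be large, and consider either setting of Theorem 4.*

1. *For fixed $m$, the optimal number of passes is*
$$\frac{\log\log C+\log\log(1/\varepsilon)}{\log(m+1)}+O(\log\log\Lambda).$$
2. *For fixed $r$, the optimal number of sums per pass is $\big(\log C\cdot\log(1/\varepsilon)\big)^{1/r}$, up to a power of $\log\Lambda$.*

For example, take $\varepsilon=1/C$ and one sum per pass. The iteration of [1] needs $\Theta(C^{1-1/t}\log C)$ passes, while the optimum is $(2+o(1))\log_2\log C$. At the same accuracy, a single pass needs $(\log C)^{2+o(1)}$ sums, and two passes need $(\log C)^{1+o(1)}$ sums each. Even at constant accuracy, $m$ and $r$ cannot both stay bounded as $C$ grows, whereas $m=r=1$ suffices for the softmax.

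A similar product of logarithms governs Zolotarev's rational approximation of the sign function, where composition multiplies degrees [14]. In that setting the approximant is required to be rational. Theorem 4(b) places no restriction on how the sums are chosen or combined.

## 7 Conclusions

The fixed-point iteration for the tempered normalizer is fast for two classes, but its worst-case cost is polynomial in the number of classes. The optimal cost is doubly logarithmic. In the two settings of Theorem 4, it is governed by the comparison of $(m+1)^r$ with $\log C\cdot\log(1/\varepsilon)$.

A factor $O(\log^5\Lambda)$ remains between the two sides of this comparison. The lower bound does not cover randomized algorithms or accumulators other than sums. The upper bound is for exact arithmetic, and we have not analyzed rounding errors.

## Appendix A: Proof of Lemma 7

We use two classical inequalities. If a polynomial $T$ of degree at most $N$ is bounded by 1 on $[-1,1]$, then $|T'|\le N^2$ there (Markov), and $|T(z)|\le(2|z|+1)^N$ for all complex $z$ (Bernstein).

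**Lemma 12.** *Let $A>0$ and $S\ge1$. Suppose $f(z)=\sum_jf_jz^j$ satisfies $|f_j|\le A8^{-j}$ for all $j$, and $\max_j|f_j|\ge Ae^{-S}$. Then, in the supremum norm on $[-1,1]$,*
$$\|f\|\ge Ae^{-7S},\qquad\|f'\|\le50S^2\|f\| .$$

*Proof.* Let $T$ be the truncation of $f$ at degree $N=\lceil4S\rceil\le5S$. It contains the largest coefficient, whose index is at most $S$. Bernstein's inequality on $|z|=1$ gives $\|T\|\ge3^{-N}Ae^{-S}\ge A4^{-N}$. Also,
$$\|f-T\|+\|f'-T'\|\le A\sum_{j>N}(j+1)8^{-j}\le A4^{-N}/3\le\|T\|/3 .$$
Hence $\|f\|\ge\frac23\|T\|\ge Ae^{-7S}$. Markov's inequality gives $\|f'\|\le(N^2+\frac13)\|T\|\le2N^2\|f\|$. $\square$

Now let $q$ be as in Lemma 7, and put $D=3d$ and $f(z)=Z_q(3/2+z/4)$. This function is bounded by $2^\alpha$ for $|z|\le8$, so $|f_j|\le2^\alpha8^{-j}$. Its coefficients are
$$f_j=\frac{(\alpha)_j}{j!}\Big(-\frac14\Big)^j\int_1^2q(b)\,(b+\tfrac32)^{-\alpha-j}\,db .$$

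Write $q(b)=\sum_{j<D}c_j(b+\frac32)^{D-1-j}$. Bernstein's inequality gives $|c_j|\le17^D$. Markov's inequality gives $|q|\ge1/2$ on an interval of length $1/(4D^2)$. Therefore
$$\sum_{j<D}c_j\int_1^2q(b)\,(b+\tfrac32)^{-\alpha-j}\,db=\int_1^2q(b)^2\,(b+\tfrac32)^{1-\alpha-D}\,db\ge e^{-KD}.$$
So $|f_j|\ge e^{-KD}$ for some $j<D$, and Lemma 12 proves the first claim.

For the other two claims, expand $(x+b)^{-\alpha}$ in powers of $x/b$ or of $b/x$. The first $d$ terms vanish by (5). The remaining terms are bounded using $\sum_j\frac{(\alpha)_j}{j!}2^{-j}=2^\alpha$. $\square$

## Appendix B: Proof of Lemma 10

We construct an equal-weight quadrature by a fixed-point argument, an idea used for spherical designs in [15]. Put $S=J(m+1)+1$. Let $V$ be the span of the constant function and the given summands, viewed as functions of $y\in Y$.

**Step 1: a derivative bound that is uniform in the points $u_l$.** Let $f\in V$ be nonzero. Substitute $b=b_0(1+z/48)$, where the range $|z|\le1$ corresponds to a subinterval of $Y$, and write
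$$f=\sum_{\nu\ge0}\frac{(\alpha)_\nu}{\nu!}\Big(-\frac z{48}\Big)^\nu c_\nu .$$
For the summand $(u+b)^{-\alpha-j}$, the sequence $c_\nu$ is a multiple of $(\alpha+\nu)_j\,\zeta^\nu$, where $\zeta=b_0/(u+b_0)$. For a constant, it vanishes when $\nu\ge1$. Thus $c_\nu$ satisfies a linear recurrence of order $S$ with characteristic roots $\zeta_1,\dots,\zeta_S\in[0,1]$. Equivalently, the linear map $X^\nu\mapsto c_\nu$ vanishes on multiples of $\prod_l(X-\zeta_l)$.

Modulo this product, Newton's interpolation formula gives
$$X^\nu\equiv\sum_{l<S}d_l\prod_{i\le l}(X-\zeta_i),\qquad0\le d_l\le\binom\nu l .$$
With $A=\max_{l<S}|c_l|$, it follows that $|c_\nu|\le A\sum_l\binom\nu l2^l\le3^\nu A$.

Since $(\alpha)_\nu/\nu!\le2^{\alpha+\nu}$, the coefficient of $z^\nu$ in $f$ has modulus at most $2^\alpha A8^{-\nu}$. One of the first $S$ coefficients has modulus at least $Ae^{-KS}$. So Lemma 12 applies on every such subinterval, and these subintervals cover $Y$. For derivatives in $y$ and norms on $Y$, this gives $\|f'\|_\infty\le KS^2\|f\|_\infty$.

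In particular, $|f|\ge\|f\|_\infty/2$ on an interval of length $1/(KS^2)$. Therefore
$$\|f\|_\infty\le KS\|f\|_2,\qquad\int_Y|f'|\le R\,\|f\|_2,\quad\text{where }R=KLS^3. \tag{10}$$

**Step 2: the quadrature.** Let $p$ be the density of $w$ on $Y$, which has mass $C-1$. Put
$$B=\Big\{h\in V:\int_Yh=0,\ \|h\|_2\le R\Big\}.$$
For $h\in B$ and large $C$, (10) gives $\|h\|_\infty\le KLS^4\le C^{1/4}/2$. Thus $p+h$ is bounded away from zero and has mass $C-1$. Let $y_c(h)$ be the point where its cumulative mass reaches $c$, for $c=1,\dots,C-1$. These points depend continuously on $h$.

They cut $Y$ into pieces of unit mass. Hence the linear functional
$$E_h(f)=\int_Yf\,(p+h)-\sum_{c=1}^{C-1}f(y_c(h))$$
satisfies $E_h(1)=0$ and $|E_h(f)|\le\int_Y|f'|\le R\|f\|_2$ on $V$. Its representer $T(h)\in V$ for the $L^2(Y)$ inner product therefore belongs to $B$.

The map $T:B\to B$ is continuous, so Brouwer's theorem gives an $h$ with $T(h)=h$. For this $h$ we have $E_h(f)=\int_Yfh$, that is,
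$$\sum_{c=1}^{C-1}f(y_c(h))=\int_Yf\,p\qquad\text{for all }f\in V .$$
The $C$ points $b=0$ and $b=e^{y_c(h)}$ form the required ordinary input. $\square$
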